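\documentclass{ifacconf}
\usepackage{amsmath,amssymb,mathtools,bm,enumitem}
\usepackage{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{Strategic Gaussian Signaling without Commitment: The Nash Region under Linear Sensitivity Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study quadratic signaling games in which the state $\bm m$ is Gaussian with covariance $\Sigma_m$, the encoder wants the decoder to track $A\bm m-\bm b$, and neither player can commit. In every Nash equilibrium, the covariance $\Sigma_u$ of the posterior mean makes $\Sigma_uA\Sigma_m$ symmetric and positive semidefinite. Our main result is a matching coding theorem. For long i.i.d.\ blocks and equilibria with vanishing per-symbol regret, this inequality and the capacity bound describe all attainable covariances, for every $A$, on noiseless, rate-limited and Gaussian channels. The proof builds a layered quantizer whose rate limits remove the gain from lying. For exact equilibria, informative cheap talk on blocks of length at least two exists if and only if $A\Sigma_m$ has a real nonnegative eigenvalue. We also determine when exact cheap-talk equilibria on long blocks approach full revelation or the commitment outcome. Without noise or a rate limit, exact equilibria approach the whole region when $A$ is symmetric. Whether they do so for every $A$ is left open.
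\end{abstract}

\begin{keyword}
Signaling games, Cheap talk, Nash equilibrium, Linear bias, Successive refinement.
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A sensor that reports to an estimator may have its own view of what the estimate should be. If its reporting rule cannot be audited, the estimator should believe only those reports that the sensor has no reason to falsify. The accuracy of the system is then limited by incentives as well as by the channel, and a designer needs to know both limits.

\cite{cs} modeled this situation as a Nash game. When the sender can commit to its rule, one obtains instead the persuasion problem of \cite{kg}. The quadratic Gaussian case of that problem is well understood: it is a semidefinite program in the covariance of the posterior mean \citep{tamura}, and a rate limit adds a log-determinant constraint \citep{akyol}.

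Much less is known about Nash equilibria for vector states. \cite{syg} and \cite{kgy} treat an additive bias, giving conditions for affine equilibria and geometric restrictions on the others. \cite{lr} show that conflict in one coordinate can limit communication in another. \cite{lipnowski} study players who weight the coordinates differently and discuss a limited number of linear issues. A bias proportional to a scalar state goes back to \cite{ms}. Recently, \cite{mvl} let the encoder's target be $A\bm m-\bm b$ for an arbitrary matrix $A$. They solved the noiseless game with commitment, where only $A+A^\top$ matters, and gave thresholds for noisy games with $A=aI$. They left open the game without commitment and the noisy game with non-commuting matrices.

Playing many independent copies of a game together can relax incentive constraints \citep{js,ch}. For finite alphabets, \cite{lt} state a single-letter description of the approximate Nash equilibria of such block games, and conjecture that exact equilibria have the same limit. Their description places one information constraint on the encoder's deviations. Its Gaussian transcription misses equilibrium outcomes of the present game (Remark~\ref{rem:single}).

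This paper removes commitment from the model of \cite{mvl}, with no restriction on $A$ or on the form of the policies. Put $M=\Sigma_m^{1/2}A\Sigma_m^{1/2}$, and let $\Pi=\Sigma_m^{-1/2}\Sigma_u\Sigma_m^{-1/2}$ be the normalized covariance of the posterior mean. The answers are expressed through
\begin{align}
\K&=\{\Pi:\ 0\preceq\Pi\preceq I,\ \ \Pi M=M^\top\Pi\succeq0\},\label{eq:K}\\
R(\Pi)&=-\tfrac12\log\det(I-\Pi)\in[0,\infty].\label{eq:R}
\end{align}
The contributions are as follows.

\begin{enumerate}[wide]
\item We determine the Nash region for long blocks and vanishing per-symbol regret. On a noiseless or Gaussian channel of capacity $C$, it is $\{\Pi\in\K:R(\Pi)\le C\}$ (Theorems~\ref{thm:main} and~\ref{thm:noisy}). Losing commitment therefore adds exactly one linear matrix inequality. When power is costly, the construction uses a threat that is carried out with vanishing probability.

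\item We give a spectral criterion for exact equilibria. If $A\Sigma_m$ has no real nonnegative eigenvalue, all of them are non-informative, on every channel. Otherwise, informative cheap talk exists at every blocklength $T\ge2$, and at $T=1$ outside a knife-edge case (Theorem~\ref{thm:oneshot} and Corollary~\ref{cor:commit}). For a white source in the plane, an arbitrarily small rotation destroys all communication.

\item Without noise or a rate limit, exact equilibria on long blocks approach every mixture of projections in $\K$ (Theorem~\ref{thm:exact}). This settles when full revelation and the commitment outcome can be approached. In the one-shot noisy game with costly power and $A\Sigma_m+\Sigma_mA^\top\succeq2\Sigma_m$, exact equilibria sweep out $\{\Pi\in\K:\Pi\prec I\}$ as the noise covariance varies (Theorem~\ref{thm:design}).
\end{enumerate}

The converse uses lies that preserve the law of the message, an idea that underlies cyclical monotonicity in \cite{rochet} and \cite{ll}. Achievability uses the successive refinement trees of \cite{ec}. \cite{lapidoth} observed that structured codebooks can help against a mismatched encoder, and \cite{ks} derived superposition bounds for that problem with finite alphabets. Giving each layer its own weight was suggested by the hierarchical model of \cite{derrida}. The key step here is a choice of layers, and of their order, that makes such a code meet the converse while both players nearly best respond.

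\textbf{Notation.} Vectors are bold lower-case letters, and $\bm1$ is the all-ones vector. For matrices, $\ip{X}{Y}=\tr(X^\top Y)$, $\|X\|$ is the Frobenius norm, $\|X\|_*$ is the sum of the singular values, and $X^\dagger$ is the pseudoinverse. We write $X_k$ for row $k$ and $X_{[k]}$ for the first $k$ rows. The relation $X\succeq0$ includes symmetry. Logarithms are natural. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $T\to\infty$ with all other parameters fixed.

\section{Problem Formulation}
\label{sec:problem}

\subsection{System Model}
The game has a blocklength $T\ge1$. The system of \cite{mvl} is the case $T=1$.
\begin{enumerate}[wide,label=\textbf{\arabic*.}]
\item \emph{Source:} The states $\bm m_1,\dots,\bm m_T\in\mathbb R^n$ are i.i.d.\ $\N(\bm0,\Sigma_m)$, with $\Sigma_m\succ0$. The $n\times T$ matrix $Z=\Sigma_m^{-1/2}[\bm m_1\cdots\bm m_T]$ has independent standard Gaussian entries.
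\item \emph{Encoding:} After seeing $Z$, the encoder chooses $X\in\mathbb R^{n\times T}$.
\item \emph{Channel:} On a \emph{noiseless} channel, $Y=X$. A rate limit $C<\infty$ confines $X$ to a set of $\lfloor e^{TC}\rfloor$ messages. Unless one is stated, $C=\infty$. On a \emph{Gaussian} channel, $Y=X+W$, where $W$ is independent of $(Z,X)$ and has i.i.d.\ $\N(\bm0,\Sigma_w)$ columns, with $\Sigma_w\succ0$.
\item \emph{Decoding:} After seeing $Y$, the decoder chooses $\bm u_1,\dots,\bm u_T$. We set $U=\Sigma_m^{-1/2}[\bm u_1\cdots\bm u_T]$.
\end{enumerate}
Policies are Borel measurable and may use private randomization. The capacity of the Gaussian channel at power $P$ is
\[
C(P)=\max_{\Sigma_x\succeq0,\ \tr\Sigma_x\le P}\tfrac12\log\det(I+\Sigma_w^{-1}\Sigma_x).
\]

\subsection{Objective Functions}
Fix $A\in\mathbb R^{n\times n}$, $\bm b\in\mathbb R^n$ and $\rho\ge0$, with $\rho=0$ on noiseless channels. The decoder and encoder minimize
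\begin{align*}
J^{\rm d}&=\tfrac1T\,\E\textstyle\sum_t\|\bm m_t-\bm u_t\|^2,\\
J^{\rm e}&=\tfrac1T\,\E\big[\textstyle\sum_t\|A\bm m_t-\bm b-\bm u_t\|^2+\rho\|X\|^2\big].
\end{align*}
Up to a constant that no policy affects, $TJ^{\rm e}$ equals $\E[c(Z,U)+\rho\|X\|^2]$, where
\begin{equation}\label{eq:cost}
\begin{aligned}
c(Z,U)&=\kappa(U)-2\ip{U}{MZ},\\
\kappa(U)&=\ip{U}{\Sigma_mU}+2\bm b^\top\Sigma_m^{1/2}U\bm1 .
\end{aligned}
\end{equation}

\subsection{Nash Equilibrium}
A player's \emph{regret} is the supremum of the cost reductions available by changing only its own policy. Let
\[
\widehat Z=\E[Z\mid Y],\qquad \Pi_T=\tfrac1T\E[\widehat Z\widehat Z^\top].
\]
Then $0\preceq\Pi_T\preceq I$. By orthogonality, the decoder's regret is
\begin{equation}\label{eq:regret}
\tfrac1T\,\E\|\Sigma_m^{1/2}(U-\widehat Z)\|^2 .
\end{equation}

\begin{defn}[Equilibria and achievability]
A pair of policies with finite costs is an $\varepsilon$-\emph{equilibrium} if both regrets are at most $\varepsilon$. For $\varepsilon=0$ it is an (exact) \emph{Nash equilibrium} (NE). An NE is \emph{informative} if $\Pi_T\ne0$.

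A matrix $\Pi$ is \emph{Nash-achievable} if, for all large $T$, there are $\varepsilon_T$-equilibria with $\varepsilon_T\to0$ and $\Pi_T\to\Pi$. On a Gaussian channel, it is Nash-achievable \emph{at power} $P$ if also $\frac1T\E\|X\|^2\to P$.
\end{defn}

This is the notion of approximate equilibrium used by \cite{lt}.

Call $\bm e\ne\bm0$ a \emph{credible direction} if $M^\top\bm e=\lambda\bm e$ for a real $\lambda\ge0$. Let $n_+$ be the dimension of the span of these vectors. Since $M$ is similar to $A\Sigma_m$, $n_+$ is the total geometric multiplicity of the real nonnegative eigenvalues of $A\Sigma_m$.

\begin{lem}[Structure of $\K$]\label{lem:structure}
\begin{enumerate}[wide,label=\textbf{\arabic*.}]
\item Let $J,H\succeq0$, where $J$ has rank $r$ and its range contains that of $H$. Then $J=F^\top F$ and $H=F^\top\Theta F$ for some $F\in\mathbb R^{r\times n}$ of rank $r$ and $\Theta=\diag(\theta_1,\dots,\theta_r)$ with $\theta_1\ge\dots\ge\theta_r\ge0$.
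\item A matrix $\Pi\preceq I$ lies in $\K$ if and only if $\Pi=\sum_{k=1}^r\bm e_k\bm e_k^\top$ for some $r\ge0$ linearly independent credible directions.
\end{enumerate}
\end{lem}

\begin{pf}
Factor $J=F_0^\top F_0$ with $F_0\in\mathbb R^{r\times n}$. The range condition gives $H=F_0^\top H_0F_0$ with $H_0\succeq0$. Write $H_0=Q^\top\Theta Q$ with $Q$ orthogonal, and take $F=QF_0$.

For $\Pi\in\K$, apply this to $J=\Pi$ and $H=\Pi M=M^\top\Pi$. Then $M^\top F^\top F=F^\top\Theta F$, so $M^\top F^\top=F^\top\Theta$. The columns of $F^\top$ are the required directions. Conversely, the stated form gives $M^\top\Pi=\sum_k\lambda_k\bm e_k\bm e_k^\top\succeq0$. \hfill$\qed$
\end{pf}

\begin{prop}[Converse]\label{prop:converse}
For every $T$, channel, $\bm b$ and $\rho$, each NE has $\Pi_T\in\K$, and hence $\operatorname{rank}\Pi_T\le n_+$. Each Nash-achievable $\Pi$ satisfies $\Pi\in\K$ and $R(\Pi)\le C$, where $C=C(P)$ on a Gaussian channel at power $P$.
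\end{prop}

\begin{pf}
Take an $\varepsilon$-equilibrium and let $\Gamma=\frac1T\E[ZU^\top]$. For an orthogonal $n\times n$ matrix $Q$, the encoder can apply its policy to $Z'=Q^\top Z$ instead of $Z$. Since $Z'$ has the law of $Z$, the laws of $X$ and $U$ do not change. Since $Z=QZ'$, the mean of $\frac1T\ip{U}{MZ}$ changes from $\tr(\Gamma M)$ to $\tr(Q\Gamma M)$. Maximizing over $Q$ and using \eqref{eq:cost} gives
\[
\|\Gamma M\|_*-\tr(\Gamma M)\le\varepsilon/2 .
\]
Moreover, $\Gamma-\Pi_T=\frac1T\E[Z(U-\widehat Z)^\top]$. By \eqref{eq:regret} and the Cauchy--Schwarz inequality,
\[
\|\Gamma-\Pi_T\|^2\le n\varepsilon/\lambda_{\min}(\Sigma_m).
\]
Setting $\varepsilon=0$, or passing to the limit, yields $\|\Pi M\|_*=\tr(\Pi M)$. By the singular value decomposition, this equality forces $\Pi M$ to be symmetric and positive semidefinite. The rank bound follows from Lemma~\ref{lem:structure}.

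For the rate bound, let $\bm z_t$ and $\widehat{\bm z}_t$ be the columns of $Z$ and $\widehat Z$. The Gaussian maximum entropy bound and concavity of $\log\det$ give
\[
I(Z;Y)\ge-\tfrac12\textstyle\sum_t\log\det\operatorname{Cov}(\bm z_t-\widehat{\bm z}_t)\ge TR(\Pi_T).
\]
Also, $I(Z;Y)$ is at most $TC$ on a noiseless channel and at most $T\,C(\frac1T\E\|X\|^2)$ on a Gaussian one. The claim follows because $R$ is lower semicontinuous and $C(\cdot)$ is continuous. \hfill$\qed$
\end{pf}

\section{Noiseless Case: Cheap Talk}
\label{sec:noiseless}

\subsection{One-Shot Case}
For a unit credible direction $\bm e$ with eigenvalue $\lambda$, put
\[
\sigma^2=\bm e^\top\Sigma_m\bm e,\qquad \beta=\bm b^\top\Sigma_m^{1/2}\bm e .
\]
When $T=1$, the variable $\zeta=\bm e^\top Z$ is standard Gaussian and
\begin{equation}\label{eq:scalar}
c(Z,s\bm e)=\sigma^2s^2-2s(\lambda\zeta-\beta).
\end{equation}

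\begin{thm}[Spectral criterion]\label{thm:oneshot}
\begin{enumerate}[wide,label=\textbf{\arabic*.}]
\item If $A\Sigma_m$ has no real nonnegative eigenvalue, every NE is non-informative, for every $T$ and every channel.
\item If some unit credible direction has $2\lambda\ne\sigma^2$ or $\beta=0$, the noiseless game with $T=1$ has an informative NE with two actions.
\end{enumerate}
\end{thm}

\begin{pf}
Part 1 is Prop.~\ref{prop:converse} with $n_+=0$. For part 2, let $s_+(t)=\E[\zeta\mid\zeta>t]$, $s_-(t)=\E[\zeta\mid\zeta\le t]$ and
\[
f(t)=\lambda t-\beta-\tfrac12\sigma^2\big(s_+(t)+s_-(t)\big).
\]
The function $f$ is continuous, $f(0)=-\beta$, and $f(t)/t\to\lambda-\sigma^2/2$ as $t\to\pm\infty$. Under either hypothesis it has a root $t$.

Let the decoder play $s_+(t)\bm e$ after one designated message and $s_-(t)\bm e$ after all others. By \eqref{eq:scalar}, inducing the first action rather than the second saves the encoder $2\lambda(s_+-s_-)(\zeta-t)$. It is therefore optimal to send the designated message exactly when $\zeta>t$. The two actions are then the posterior means. \hfill$\qed$
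\end{pf}

\subsection{Exact Equilibria on Blocks}
On a block, the decoder can fix the empirical moments of its actions, which makes $\kappa$ constant. This is a Gaussian form of the quotas and rankings of \cite{js} and \cite{ch}. As in \cite{kgy}, the additive bias is removed by acting orthogonally to it.

\begin{thm}[Exact block equilibria]\label{thm:exact}
Consider the noiseless channel with no rate limit.
\begin{enumerate}[wide,label=\textbf{\arabic*.}]
\item Let $\Pi\in\K$ be an orthogonal projection of rank $r$. For each $T\ge r+1$ there is an NE with $\operatorname{rank}\Pi_T=r$ and
\[
\big(1-\tfrac{r+1}{T}\big)\Pi\preceq\Pi_T\preceq\Pi .
\]
\item For each convex combination $\Pi$ of projections in $\K$, there are NE with $\Pi_T=\Pi+O(1/T)$. These combinations fill $\K$ if credible directions with distinct eigenvalues are orthogonal, in particular if $A$ is symmetric.
\end{enumerate}
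\end{thm}

\begin{pf}
For $r=0$, use constant policies. Assume $r\ge1$.

\noindent\emph{Step 1: Actions.}
By Lemma~\ref{lem:structure}, $\Pi=VV^\top$, where the $r$ columns of $V$ are credible directions. They are orthonormal because $\Pi$ is a projection. Order them so that $\lambda_1,\dots,\lambda_j>0$ and the other eigenvalues vanish.

Let the columns of $\Psi\in\mathbb R^{T\times(T-1)}$ be an orthonormal basis of $\bm1^\perp$. Then $\Xi=V^\top Z\Psi$ is a standard Gaussian matrix, of rank $r$ almost surely. For $\bm a\in(0,\infty)^r$, consider the actions
\begin{equation}\label{eq:menu}
U=V\diag(\bm a)\,Q\,\Psi^\top,\qquad QQ^\top=I_r .
\end{equation}
The decoder plays $U=X$ if $X$ has this form, and a fixed action of this form otherwise.

\noindent\emph{Step 2: Encoder's best response.}
On the set \eqref{eq:menu}, $\kappa$ is constant and $\ip{U}{MZ}=\ip{Q_{[j]}}{D\Xi_{[j]}}$, where $D=\diag(a_1\lambda_1,\dots,a_j\lambda_j)$. The maximum is attained at the polar factor
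\[
Q_{[j]}=\Omega^{-1}D\Xi_{[j]},\qquad \Omega=(D\Xi_{[j]}\Xi_{[j]}^\top D)^{1/2}.
\]
Complete $Q$ by continuing Gram--Schmidt orthonormalization with $\Xi_{j+1},\dots,\Xi_r$. This defines a best response $Q(\Xi)$, continuous in $\bm a$.

\noindent\emph{Step 3: Posterior mean.}
We have $Q(\Upsilon\Xi\Phi)=\Upsilon Q(\Xi)\Phi$ for orthogonal $\Phi$ and diagonal sign matrices $\Upsilon$. Replacing $\Xi$ by $\Xi\Phi$, with $\Phi$ independent and Haar distributed, shows that $Q$ is independent of $\Xi Q^\top$. Sign changes show that $\E[\Xi Q^\top]$ is diagonal. Denote its diagonal by $\bm\phi(\bm a)$. Since $\Xi=(\Xi Q^\top)Q$,
\[
\E[Z\mid Q]=V\diag(\bm\phi(\bm a))\,Q\,\Psi^\top .
\]
Every fixed point of $\bm\phi$ thus gives an NE.

\noindent\emph{Step 4: Fixed point.}
Let $d_k$ be the distance from $\Xi_k$ to the span of the other rows. We claim that
\[
d_k\le\ip{\Xi_k}{Q_k}\le\|\Xi_k\| .
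\]
The upper bound is clear, and so is the lower bound for $k>j$. For $k\le j$, Jensen's inequality in an eigenbasis of $\Omega$ gives
\[
D_{kk}\ip{\Xi_k}{Q_k}=\Omega_{kk}\ge\big((\Omega^{-2})_{kk}\big)^{-1/2}.
\]
The right side is the distance from row $k$ of $D\Xi_{[j]}$ to the span of its other rows. It is at least $D_{kk}d_k$, which proves the claim.

Let $\mu_l>0$ be the mean norm of a standard Gaussian vector in $\mathbb R^l$. The Gaussian Poincar\'e inequality gives $l-1\le\mu_l^2\le l$. By the claim, $\bm\phi$ maps $[\mu_{T-r},\mu_{T-1}]^r$ into itself. It is continuous by dominated convergence, so Brouwer's theorem gives a fixed point. There $\Pi_T=\frac1TV\diag(\bm a)^2V^\top$, which proves part 1.

\noindent\emph{Step 5: Mixtures.}
Playing NE separately on disjoint sub-blocks gives an NE, because costs add and the sub-blocks are independent. Lengths proportional to the convex weights give the error $O(1/T)$. Under the orthogonality hypothesis, Lemma~\ref{lem:structure} lets us diagonalize $\Pi\in\K$ within each eigenspace of $M^\top$. Thus $\Pi=\sum_k\pi_k\bm e_k\bm e_k^\top$ with orthonormal credible $\bm e_k$ and $\pi_k\in[0,1]$. This is a convex combination of projections in $\K$. \hfill$\qed$
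\end{pf}

\cite{mvl} show that the least informative Stackelberg equilibrium of the noiseless game has normalized covariance $\Pi^*$, the projection onto the negative eigenspace of $B=\Sigma_m-M-M^\top$.

\begin{cor}[When commitment is needed]\label{cor:commit}
On the noiseless channel with no rate limit:
\begin{enumerate}[wide,label=\textbf{\arabic*.}]
\item For each $T\ge2$, an informative NE exists if and only if $A\Sigma_m$ has a real nonnegative eigenvalue.
\item There are NE with $\Pi_T\to I$ if and only if $A=A^\top\succeq0$.
\item There are NE with $\Pi_T\to\Pi^*$ if and only if $\Pi^*M$ is symmetric.
\end{enumerate}
\end{cor}

\begin{pf}
Combine Prop.~\ref{prop:converse} with Theorem~\ref{thm:exact}, applied to $\bm e\bm e^\top$, $I$ and $\Pi^*$. In part 3, symmetry implies $\Pi^*M=\Pi^*M\Pi^*=\frac12\Pi^*(\Sigma_m-B)\Pi^*\succeq0$. \hfill$\qed$
\end{pf}

\subsection{The Nash Region}
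\label{sec:region}
In general, $\K$ is larger than the set of mixtures of its projections (see Section~\ref{sec:examples}). A committed encoder would reach the other points by adding noise. Without commitment, the encoder cannot be trusted to do so. We obtain the noise from quantization instead.

Fix $\Pi\in\K$ with $\Pi\prec I$ and rank $r\ge1$. By Lemma~\ref{lem:structure}, we can write
\begin{equation}\label{eq:pencil}
\Pi(I-\Pi)^{-1}=F^\top F,\qquad \Pi M=F^\top\Theta F,
\end{equation}
with $\theta_1\ge\dots\ge\theta_r\ge0$. The rows of $F$ will be the layers of the code, in this order. Put $\tau_k=\theta_k-\theta_{k+1}\ge0$, where $\theta_{r+1}=0$.

Let $p$ denote densities under the \emph{reference law}, in which $S\in\mathbb R^{r\times T}$ equals $FZ$ plus an independent standard Gaussian matrix. Note that $I+F^\top F=(I-\Pi)^{-1}$. Hence $p(Z\mid S)$ is Gaussian, with independent columns of covariance $I-\Pi$ and with mean $GS$, where
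\[
G=(I-\Pi)F^\top .
\]
Since $GF=\Pi$, equation \eqref{eq:pencil} gives $F^\top G^\top M=F^\top\Theta F$. Therefore $G^\top M=\Theta F$, and for all $S$ and $Z$,
\begin{equation}\label{eq:layers}
\ip{GS}{MZ}=\sum_{k=1}^r\tau_k\ip{S_{[k]}}{F_{[k]}Z}.
\end{equation}

Let $\Lambda_k=I_k+F_{[k]}F_{[k]}^\top$ and $R_k=\frac12\log\det\Lambda_k$, with $R_0=0$. The sequence $R_k$ is nondecreasing, $R_r=R(\Pi)$, and $G\Lambda_rG^\top=\Pi$. The information density $\imath_k=\log[p(S_{[k]}\mid Z)/p(S_{[k]})]$ equals
\begin{equation}\label{eq:density}
\begin{aligned}
\imath_k={}&\ip{S_{[k]}}{F_{[k]}Z}-\tfrac12\|F_{[k]}Z\|^2\\
&-\tfrac12\ip{S_{[k]}}{(I-\Lambda_k^{-1})S_{[k]}}+TR_k .
\end{aligned}
\end{equation}
Compare \eqref{eq:layers} with \eqref{eq:density}. Once the empirical moments of $S$ are fixed, the encoder is maximizing a nonnegative combination of the $\imath_k$. The mean of each $\imath_k$ is capped by the logarithm of the number of available prefixes $S_{[k]}$. We build a codebook in which ordinary quantization reaches all these caps at once.

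\begin{lem}[Layered codebook]\label{lem:code}
For all large $T$ there are a finite set $\mathcal S\subset\mathbb R^{r\times T}$ and a measurable map $\psi:\mathbb R^{n\times T}\to\mathcal S$ such that:
\begin{enumerate}[wide,label=(\alph*)]
\item $\frac1TS\bm1\to\bm0$ and $\frac1TSS^\top\to\Lambda_r$, uniformly over $S\in\mathcal S$;
\item there are at most $N_k$ distinct prefixes $S_{[k]}$ in $\mathcal S$, where $\log N_k=TR_k+o(T)$;
\item $\frac1T\E[\psi(Z)Z^\top]\to F$.
\end{enumerate}
\end{lem}

\begin{pf}
This is a standard covering argument, which we give by rejection sampling. Let $\delta=T^{-1/4}$. Call $(Z,S)$ \emph{typical} if each of
\[
\|\tfrac1TS\bm1\|,\qquad\|\tfrac1TSS^\top-\Lambda_r\|,\qquad\|\tfrac1TSZ^\top-F\|
\]
is at most $\delta$. Put $h_k=T(R_k-R_{k-1}+\delta)$ and
\[
\jmath_k=\log\frac{p(S_k\mid Z)}{p(S_k\mid S_{[k-1]})}.
\]
Under the reference law, $\jmath_k$ is a sum of $T$ i.i.d.\ terms with mean $R_k-R_{k-1}$ and finite variance. By Chebyshev's inequality, with reference probability $1-o(1)$ the pair is typical and $\jmath_k\le h_k$ for all $k$.

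Draw a tree of depth $r$ independently of $Z$. A node with prefix $S_{[k-1]}$ has $L_k=\lceil Te^{h_k}\rceil$ children, whose new rows are i.i.d.\ with density $p(\cdot\mid S_{[k-1]})$. Given $Z$, descend from the root as follows. Mark each child independently with probability $\min\{1,e^{\jmath_k-h_k}\}$, move to the first marked child, and stop if there is none.

Condition on $Z$ and on the descent up to depth $k-1$. Let
\[
q=\min\{p(\cdot\mid Z),\ e^{h_k}p(\cdot\mid S_{[k-1]})\},\quad \alpha=\textstyle\int q\in(0,1].
\]
A child is marked with probability $\alpha e^{-h_k}$, and a marked child has density $q/\alpha$. The next row therefore has sub-probability density at least
\[
(1-e^{-T\alpha})\,q/\alpha\ge(1-e^{-T})\,q .
\]
It follows that $Z$ and the final leaf have joint sub-probability density at least $(1-e^{-T})^rp(Z,S)$ on the set where $\jmath_k\le h_k$ for all $k$. So, with probability $1-o(1)$, some leaf is typical with $Z$. Fix a tree for which this still holds with probability $1-o(1)$ over $Z$.

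Let $\mathcal S$ consist of the leaves that satisfy the first two typicality conditions. This gives (a), and it gives (b) with $N_k=L_1\cdots L_k$. Let $\psi(Z)$ be the first leaf typical with $Z$, or a fixed element of $\mathcal S$ if there is none. All codewords have norm $O(\sqrt T)$, so the latter event contributes $o(1)$ to (c), by the Cauchy--Schwarz inequality. \hfill$\qed$
\end{pf}

\begin{lem}[Incentives in the codebook]\label{lem:incentive}
Let $S$ be any $\mathcal S$-valued random matrix, jointly distributed with $Z$. Put $\Delta_k=\log N_k-\E[\imath_k]$. Then $\Delta_k\ge0$, and
\begin{gather}
\E\ip{GS}{MZ}=T\tr(\Pi M)-\sum_{k=1}^r\tau_k\Delta_k+o(T),\label{eq:payoff}\\
\E\big\|\E[Z\mid S]-GS\big\|^2\le2\Delta_r .\label{eq:centroid}
\end{gather}
The $o(T)$ term is uniform over all joint laws. For $S=\psi(Z)$, every $\Delta_k$ is $o(T)$.
\end{lem}

\begin{pf}
By Lemma~\ref{lem:code}(a), uniformly on $\mathcal S$,
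\[
\ip{S_{[k]}}{(I-\Lambda_k^{-1})S_{[k]}}=T\|F_{[k]}\|^2+o(T).
\]
Also $\E\|F_{[k]}Z\|^2=T\|F_{[k]}\|^2$. Taking expectations in \eqref{eq:density} and using Lemma~\ref{lem:code}(b) gives
\begin{equation}\label{eq:deficit}
\E\ip{S_{[k]}}{F_{[k]}Z}=T\|F_{[k]}\|^2-\Delta_k+o(T).
\end{equation}
Now \eqref{eq:payoff} follows from \eqref{eq:layers}, since $\sum_k\tau_k\|F_{[k]}\|^2=\tr(F^\top\Theta F)=\tr(\Pi M)$. The claim about $\psi$ follows from \eqref{eq:deficit} and Lemma~\ref{lem:code}(c).

By Bayes' rule, $\imath_k=\log[p(Z\mid S_{[k]})/p(Z)]$. Let $\nu_k$ be the actual conditional law of $Z$ given $S_{[k]}$. Since $I(Z;S_{[k]})\le\log N_k$,
\[
\Delta_k\ge I(Z;S_{[k]})-\E[\imath_k]=\E\,\mathrm{KL}\big(\nu_k\,\|\,p(\cdot\mid S_{[k]})\big)\ge0 .
\]
Finally, $p(\cdot\mid S)$ is Gaussian with mean $GS$ and covariance at most the identity. For any matrix $K$, the variational inequality for relative entropy, applied to $\ip{K}{Z-GS}$, gives
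\[
\mathrm{KL}\big(\nu_r\,\|\,p(\cdot\mid S)\big)\ge\ip{K}{\E[Z\mid S]-GS}-\tfrac12\|K\|^2 .
\]
Take $K=\E[Z\mid S]-GS$ and average over $S$ to get \eqref{eq:centroid}. \hfill$\qed$
\end{pf}

\begin{thm}[Noiseless Nash region]\label{thm:main}
Let $A$, $\bm b$ and $\Sigma_m\succ0$ be arbitrary. On the noiseless channel with rate limit $C\in[0,\infty]$, a matrix $\Pi$ is Nash-achievable if and only if
\[
\Pi\in\K\quad\text{and}\quad R(\Pi)\le C .
\]
The decoder's regret can be made zero for all large $T$. Alternatively, if $A$ is invertible, the encoder's regret can be made zero.
\end{thm}

\begin{pf}
Necessity is Prop.~\ref{prop:converse}, and $\Pi=0$ is trivial. For any other $\Pi$ in the region and $0<\eta<1$, the matrix $(1-\eta)\Pi$ lies in $\K$, is $\prec I$, and has rate strictly below $C$. By a diagonal argument we may therefore assume that $\Pi\prec I$ and $R(\Pi)<C$.

\noindent\emph{Step 1: Policies.}
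For large $T$, there are enough messages to label $\mathcal S$. The decoder plays $GS$ after the label of $S$, and treats every unused message as one fixed label. The encoder sends the label of $\psi(Z)$. By Lemma~\ref{lem:code}(a), uniformly on $\mathcal S$,
\begin{equation}\label{eq:flat}
\tfrac1T\kappa(GS)\to\tr(\Sigma_m\Pi),\qquad \tfrac1TGSS^\top G^\top\to\Pi .
\end{equation}

\noindent\emph{Step 2: Regrets.}
Any encoder policy induces a random codeword $S$. By \eqref{eq:cost}, \eqref{eq:payoff} and \eqref{eq:flat},
\begin{equation}\label{eq:anycost}
\begin{aligned}
\E\,c(Z,GS)={}&T\tr(\Sigma_m\Pi-2\Pi M)\\
&+2\textstyle\sum_k\tau_k\Delta_k+o(T).
\end{aligned}
\end{equation}
The sum is always nonnegative, and it is $o(T)$ for $\psi$. So the encoder's regret tends to zero. By \eqref{eq:centroid}, $\E\|\widehat Z-U\|^2=o(T)$. The decoder's regret \eqref{eq:regret} therefore tends to zero, and \eqref{eq:flat} gives $\Pi_T\to\Pi$.

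\noindent\emph{Step 3: An exactly optimal encoder.}
If $A$ is invertible, then $\Pi M$ has rank $r$, so $\tau_r=\theta_r>0$. Replace $\psi(Z)$ by a minimizer of $c(Z,GS)$ over $\mathcal S$. Its cost is no larger than that of $\psi$, so \eqref{eq:anycost} forces $\Delta_r=o(T)$. The conclusions of Step 2 about the decoder and $\Pi_T$ still hold.

\noindent\emph{Step 4: An exactly optimal decoder.}
Return to $\psi$ and write $g(S)=\E[Z\mid\psi(Z)=S]$. By \eqref{eq:centroid} and Markov's inequality, there is a set of \emph{good} codewords, each of positive probability, on which $\|g(S)-GS\|=o(\sqrt T)$ uniformly, such that the event $\mathcal B=\{\psi(Z)\text{ is not good}\}$ has probability $\pi=o(1)$. On $\mathcal B$, let the encoder send an independent draw from the law of $\psi(Z)$ conditioned on being good. The posterior mean after a good $S$ becomes
\[
(1-\pi)g(S)+\E[Z\,1_{\mathcal B}],
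\]
which is uniformly within $o(\sqrt T)$ of $GS$. Let the decoder play this mean, and treat all other messages as one fixed good label. Moving actions by $o(\sqrt T)$ changes $\E\,c$ by $o(T)$ under every policy. So does changing the message on $\mathcal B$. The encoder's regret thus still tends to zero, and $\Pi_T\to\Pi$. \hfill$\qed$
\end{pf}

\begin{rem}[One information constraint is not enough]\label{rem:single}
Transcribed to this game, the description of \cite{lt} asks for an auxiliary variable $\omega$ whose coupling with $\bm z\sim\N(\bm0,I)$ is best for the encoder among all couplings with the same marginals and $I(\bm z;\omega)\le C$. The action is $\widehat{\bm z}=\E[\bm z\mid\omega]$. Suppose it has covariance $\Pi\succ0$ with $R(\Pi)=C<\infty$. Equality in the entropy bound makes $(\bm z,\widehat{\bm z})$ jointly Gaussian. Comparing with other Gaussian couplings, $\Gamma=\Pi$ must maximize $\tr(\Gamma M)$ subject to $R(\Gamma\Pi^{-1}\Gamma^\top)\le C$. The multiplier rule then gives $M=\theta(I-\Pi)^{-1}$, so $A$ is symmetric. For nonsymmetric $A$, the transcription thus misses every such $\Pi\in\K$, although Theorem~\ref{thm:main} achieves them all.
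\end{rem}

\section{Noisy Case: Signaling Game}
\label{sec:noisy}

\subsection{One-Shot Case}
Let $T=1$ and $\rho>0$. We first fix the channel, and then let the noise covariance vary.

\begin{prop}[Informative signaling]
Let $\lambda>0$ be an eigenvalue of $A\Sigma_m$. If $0<\rho<\lambda/\lambda_{\min}(\Sigma_w)$, the one-shot game has an informative affine NE.
\end{prop}

\begin{pf}
Use the notation of \eqref{eq:scalar}. Let $\bm q$ be a unit eigenvector of $\Sigma_w$ for $\nu=\lambda_{\min}(\Sigma_w)$. Since $\rho\nu<\lambda$, some $\alpha>0$ solves
\[
\frac{\sigma^2\alpha^2}{\alpha^2+\nu}+\rho(\alpha^2+\nu)=\lambda .
\]
Put $\ell=\alpha/(\alpha^2+\nu)$ and $x_0=-\ell\beta/\rho$. The decoder's best response to $X=(\alpha\zeta+x_0)\bm q$ is $U=\ell(\bm q^\top Y-x_0)\bm e$. Against this decoder, the encoder's cost is strictly convex in $X$. It is minimized at $X=\xi\bm q$, where $(\sigma^2\ell^2+\rho)(\xi-x_0)=\ell\lambda\zeta$. The equation for $\alpha$ gives $\xi=\alpha\zeta+x_0$. \hfill$\qed$
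\end{pf}

\begin{thm}[Exact one-shot region]\label{thm:design}
Fix $T=1$, $\rho>0$ and $\bm b$, and let $\Sigma_w$ range over all positive definite matrices.
\begin{enumerate}[wide,label=\textbf{\arabic*.}]
\item If $A$ is invertible, the largest rank of $\Pi_1$ in an NE is $n_+$.
\item If $A\Sigma_m+\Sigma_mA^\top\succeq2\Sigma_m$, the set of NE covariances $\Pi_1$ is exactly $\{\Pi\in\K:\Pi\prec I\}$.
\end{enumerate}
\end{thm}

\begin{pf}
An NE uses finite power, so $R(\Pi_1)<\infty$. The upper bounds thus follow from Prop.~\ref{prop:converse} and its proof.

In both parts $A$ is invertible, so credible directions have positive eigenvalues. Take $\Pi=\sum_k\bm e_k\bm e_k^\top\prec I$ as in Lemma~\ref{lem:structure}, and put
\[
\bm v_k=\Sigma_m^{1/2}\bm e_k,\quad \Sigma_u=\sum_k\bm v_k\bm v_k^\top,\quad H=\sum_k\frac{\bm v_k\bm v_k^\top}{\lambda_k}.
\]
Since $\Sigma_mA^\top\bm v_k=\lambda_k\bm v_k$, we have $HA\Sigma_m=\Sigma_u$.

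Suppose that $H\prec I$. Let $L=(\rho H(I-H)^{-1})^{1/2}$ and $\bm u_0=(I-H)^{-1}H\bm b$. The best response to the decoder $\bm u=LY+\bm u_0$ is
\[
X=(L^2+\rho I)^{-1}L(A\bm m-\bm b-\bm u_0),
\]
which yields $\bm u=HA\bm m+LW$. The matrix $\Sigma_0=\Sigma_u-\Sigma_u\Sigma_m^{-1}\Sigma_u$ is positive semidefinite and has the same range as $L$. Choose
\[
\Sigma_w=L^\dagger\Sigma_0L^\dagger+I-L^\dagger L\succ0 .
\]
Then $\E[\bm u\bm u^\top]=\E[\bm u\bm m^\top]=\Sigma_u$, so $\E[\bm m\mid\bm u]=\bm u$ by Gaussianity. The component of $Y$ in $\ker L$ is independent of $(\bm m,\bm u)$, and the other component is determined by $\bm u$. Hence $\E[\bm m\mid Y]=\bm u$, and we have an NE with $\Pi_1=\Pi$.

For part 1, take $n_+$ independent credible directions, scaled so that $\Pi\prec I$ and $H\prec I$. For part 2, let $H\bm v=h\bm v$ with $\bm v\ne\bm0$. Then
\[
\bm v^\top\Sigma_m\bm v>\bm v^\top\Sigma_u\bm v=h\,\bm v^\top A\Sigma_m\bm v\ge h\,\bm v^\top\Sigma_m\bm v ,
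\]
so $H\prec I$ holds automatically. \hfill$\qed$
\end{pf}

\subsection{Long Blocks}
For long blocks and vanishing regret, the channel matters only through its capacity. No commutation among $A$, $\Sigma_m$ and $\Sigma_w$ is needed.

\begin{thm}[Noisy Nash region]\label{thm:noisy}
Let $A$, $\bm b$, $\Sigma_m\succ0$, $\Sigma_w\succ0$ and $\rho\ge0$ be arbitrary. A matrix $\Pi$ is Nash-achievable at power $P\in[0,\infty)$ if and only if
\[
\Pi\in\K\quad\text{and}\quad R(\Pi)\le C(P).
\]
\end{thm}

\begin{pf}
Necessity is Prop.~\ref{prop:converse}, and $P=0$ is trivial. As in Theorem~\ref{thm:main}, we may assume that $R(\Pi)<C(P)$. Use $\mathcal S$, $\psi$ and $G$ from Section~\ref{sec:region}. If $\Pi=0$, use a single codeword with action $0$.

\noindent\emph{Step 1: Policies.}
At any rate below $C(P)$, there are channel codes with power at most $P$ per codeword and vanishing maximal error probability \citep[Ch.~9]{ct}. Use one of length $T-1$ to send the label of $\psi(Z)$. Use the last symbol to make $\|X\|^2=TP$. The decoder forms an estimate $\widehat S\in\mathcal S$ from the first $T-1$ outputs and plays $G\widehat S$.

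If $\rho>0$, the decoder first runs an energy test, with $\delta=T^{-1/4}$. The test fails when $\|Y\|^2<T(P+\tr\Sigma_w-\delta)$. In that case the decoder plays a fixed $U_0$ with
\[
U_0\bm1=\bm0,\qquad\kappa(U_0)=T\big(\tr(\Sigma_m\Pi)+\rho P\big).
\]
Given any $X$ with $\|X\|^2\le TP$, the variable $\|Y\|^2$ has mean $\|X\|^2+T\tr\Sigma_w$ and variance $O(T)$. So channel codewords pass with probability $1-o(1)$. Inputs with $\|X\|^2<T(P-2\delta)$ pass with probability $o(1)$, uniformly.

\noindent\emph{Step 2: Decoder's regret.}
Let $S=\psi(Z)$. All actions have norm $O(\sqrt T)$, so $\E\|U-GS\|^2=o(T)$. Since $Z\to S\to Y$ is a Markov chain, Jensen's inequality and \eqref{eq:centroid} give
\[
\E\|\widehat Z-U\|^2\le\E\big\|\E[Z\mid S]-U\big\|^2=o(T).
\]
Hence the decoder's regret vanishes and $\Pi_T\to\Pi$.

\noindent\emph{Step 3: Encoder's regret.}
Let $c^*(Z)=\min_{S\in\mathcal S}c(Z,GS)$. By \eqref{eq:anycost} and Step 2, the prescribed policy has total cost $\E c^*(Z)+\rho TP+o(T)$. If $\rho=0$, every action lies in $G\mathcal S$, so no policy costs less than $\E c^*(Z)$.

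Let $\rho>0$ and fix $S^0\in\mathcal S$. The variable $\ip{U_0-GS^0}{MZ}$ is centered with variance $O(T)$. By \eqref{eq:flat}, there is thus a function $\xi(Z)\ge0$ with $\E\xi=o(T)$ and
\[
c(Z,U_0)\ge c(Z,GS^0)+\rho TP-\xi\ge c^*(Z)+\rho TP-\xi .
\]
Under any deviation, let $\mathcal E$ be the event that $\|X\|^2<T(P-2\delta)$ and the test is passed. Whether or not the test is passed,
\[
c(Z,U)+\rho\|X\|^2\ge c^*(Z)+\rho T(P-2\delta)-\xi-\rho TP\,1_{\mathcal E}.
\]
The event $\mathcal E$ has probability $o(1)$, uniformly over deviations. Every deviation therefore costs at least $\E c^*(Z)+\rho TP-o(T)$. \hfill$\qed$
\end{pf}

\begin{rem}[The role of $\rho$]
For $\rho>0$, the action $U_0$ is a threat rather than a posterior mean. It is compatible with vanishing regret because it is rarely played. We do not claim that exact equilibria on a fixed channel are independent of $\rho$. For $\rho=0$ the test is not used, and the proof also covers the hard constraint $\|X\|^2\le TP$.
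\end{rem}

\section{Illustrations}
\label{sec:examples}

\textbf{Rotation.} Let $\Sigma_m=\diag(\sigma_1^2,\sigma_2^2)$, and let $A$ be the rotation by an angle $\varphi$ with $|\varphi|<\pi/3$. Then $B\prec0$, so a committed encoder reveals everything. The matrix $A\Sigma_m$ has trace $(\sigma_1^2+\sigma_2^2)\cos\varphi$ and determinant $\sigma_1^2\sigma_2^2$. Any unit credible direction has $\lambda=\sigma^2\cos\varphi\ne\sigma^2/2$. By Theorem~\ref{thm:oneshot}, informative one-shot cheap talk exists if and only if
\[
|\sin\varphi|\le\frac{|\sigma_1^2-\sigma_2^2|}{\sigma_1^2+\sigma_2^2}.
\]
For a white source, this fails at every nonzero angle.

\textbf{A Nash distortion-rate function.} Let $\Sigma_m=I$ and
\[
A=I+\eta\begin{bmatrix}4&4\\0&1\end{bmatrix},\qquad\eta>0 .
\]
The credible directions are the multiples of $\bm e_1=(3/5,4/5)^\top$ and $\bm e_2=(0,1)^\top$. For $\Pi=s_1\bm e_1\bm e_1^\top+s_2\bm e_2\bm e_2^\top$, the decoder's distortion is $2-s_1-s_2$ and
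\[
\det(I-\Pi)=(1-s_1)(1-s_2)-\tfrac{16}{25}s_1s_2 .
\]
The Nash region is convex and symmetric in $(s_1,s_2)$, so the least distortion is attained with $s_1=s_2$. Solving $R(\Pi)=C$ gives the least Nash-achievable distortion
\[
D(C)=\tfrac19\Big(10\sqrt{16+9e^{-2C}}-32\Big).
\]
It does not depend on $\eta$ and decreases to $8/9$ as $C\to\infty$. At $\eta=0$, the value is instead Shannon's $2e^{-C}$. The projections in $\K$ have rank at most one, so their mixtures have distortion at least $1$. By Theorem~\ref{thm:design}, exact one-shot equilibria come arbitrarily close to $8/9$ for suitable noise covariances.

\textbf{Large systems.} Let $\Sigma_m=I$ and $A=I+\eta A_0/\sqrt n$, where $0<\eta<1/4$ and $A_0$ is a publicly known matrix with i.i.d.\ standard Gaussian entries. The operator norm of $A_0/\sqrt n$ tends to $2$ in probability. Hence commitment gives full revelation with probability tending to one as $n\to\infty$. The expected number of real eigenvalues of $A_0$ is asymptotic to $\sqrt{2n/\pi}$ \citep{eks}. By Prop.~\ref{prop:converse}, even the best NE conveys on average $O(\sqrt n)$ of the $n$ dimensions, however small $\eta$ is.

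\section{Conclusion and Perspectives}
\label{sec:conclusion}
Without commitment, Gaussian information travels only along eigenvectors of $M^\top$ with real nonnegative eigenvalues. For long blocks and vanishing regret, layered quantization shows that this restriction and the channel capacity are the only limits on the covariance of the posterior mean. The skew-symmetric part of $A$ plays no role under commitment, but here it can decide between almost full revelation and silence.

Two questions remain. The first is whether exact equilibria of the noiseless block game approach all of $\K$ when the credible directions are not orthogonal. This is a Gaussian counterpart of the conjecture of \cite{lt}. The second is the largest power price at which a fixed noisy channel supports an informative one-shot NE, once nonlinear policies are allowed.

\end{document}
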